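# When a Constant Negative Proximal Penalty Gives ML Performance: Global Minimizers of Penalized LDPC Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalized decoders for low-density parity-check (LDPC) codes add a concave term, such as a negative proximal term, to the objective of linear programming (LP) decoding. We determine when the global minimizer of this model matches maximum-likelihood (ML) decoding with a coefficient independent of the block length. For every parity-check matrix with degrees at most $D$, and every binary-input memoryless channel with finite log-likelihood ratios, we prove that its frame error rate (FER) exceeds the ML FER by at most $6(D+1)$ times the FER of LP decoding on an auxiliary Rayleigh fading channel. The signal-to-noise ratio (SNR) of the auxiliary channel can be arbitrarily high, and the coefficient needed depends only on that SNR and on $D$. This gives a dichotomy for code sequences of bounded degree. If the LP FER vanishes at some finite Rayleigh SNR, a constant penalty closes the gap to ML uniformly over all channels. Otherwise no constant penalty has vanishing FER on any Rayleigh channel. Random regular codes of variable degree at least three are of the first kind. For the degree-weighted $\ell_1$ penalty and regular codes of large degree, $\ln 2$ per edge is the sharp coefficient for approaching capacity on all symmetric channels. The results concern exact minimization, and no running time is claimed.**

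***Index Terms*— LDPC, LP decoding, negative proximal regularization, exact penalty, ML decoding.**

## I. Introduction

Low-density parity-check (LDPC) codes [1] can be decoded by linear programming (LP) [2], and the alternating direction method of multipliers (ADMM) makes this practical [3]. LP decoding has a positive noise threshold on strong expanders [4] and on regular graphs of logarithmic girth [5], [6]. At low signal-to-noise ratio (SNR), however, it is far from maximum-likelihood (ML) decoding. With checks of degree $d$, its threshold on the binary symmetric channel (BSC) is at most $1/d$ [7].

One remedy is to change the constraints. LP decoding achieves capacity if single parity checks are replaced by large local codes [8]. For ordinary LDPC codes, limits on redundant checks and on convex hierarchies are proved in [9] and [10].

Another remedy is to change the objective. Reweighting improves the provable error-correction radius of LP decoding [11]. Liu and Draper [12] added a penalty on fractional coordinates and observed large gains. Chen, Wang, Zhu, and Wen [13], building on [14], used a negative proximal term whose center moves after each restart. They also weighted this term by the variable degrees. Convergence to stationary points has been studied for related decoders [15].

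Restarts are meant to lead the decoder out of poor local solutions. This presupposes that the global solution of the penalized model is the right one, a point on which little has been proved. The ML properties in [12, Prop. 4] and [13, Thm. 1 and Prop. 2] concern a minimizer that is already binary, and do not say how often it is binary. Classical exact penalty theory [16] makes the minimizer binary for a large enough coefficient. As we show, exactness for every received word can require a coefficient of order at least $\sqrt n$ at block length $n$, whereas implementations use a constant.

In this paper, we characterize when a constant suffices. Consider a code with degrees at most $D$, and a penalty that is at least $(D+1)(2p+4)\sum_j\min\{x_j,1-x_j\}$, where $p>0$ is arbitrary. On every binary-input memoryless channel $W$ with finite log-likelihood ratios (LLRs), we prove that the frame error rate (FER) of the global minimizer satisfies

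$$P_{\rm pen}(W)\le P_{\rm ML}(W)+6(D+1)\,P_{\rm LP}(\mathsf R_p).\tag{1}$$

Here $\mathsf R_p$ is a Rayleigh fading channel whose SNR grows to infinity with $p$, and it is unrelated to $W$. Success of LP decoding at one very high SNR thus yields ML performance at every SNR, including inside the ML waterfall. To our knowledge, no earlier result shows that penalized decoding with a constant coefficient reaches the ML threshold on codes where LP decoding does not.

Our contributions are the following. All of them concern global minimizers and channels of the above type.

- We prove (1) and a converse. For bounded degrees, they characterize the code sequences for which a constant penalty suffices, among those that ML decodes reliably on some Rayleigh channel (Theorems 1–3).
- We verify the condition for bounded-degree graphs with logarithmic girth and variable degrees at least two, and for bounded-degree graphs whose sets up to linear size have expansion above $1/2$ (Theorems 4 and 5).
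- On the additive white Gaussian noise (AWGN) channel, we cover all restarted models of [13] simultaneously, at an explicit loss in SNR (Theorem 6).
- For the degree-weighted $\ell_1$ penalty on regular codes of large degree, we identify $\ln2$ as the sharp coefficient for approaching capacity on all symmetric channels (Theorem 7).

The proof bounds the excess FER by an integral of maximized likelihoods, of the kind introduced by Shtarkov [17] and related to Gaussian widths in [18]. We control this integral with two product inequalities. One is modeled on Maurey's property $(\tau)$ [19]. The other is a variant of the random perturbation bounds of Barvinok and Samorodnitsky [20], Hazan and Jaakkola [21], and Balog *et al.* [22]. Both are proved here in the form we need.

Section II sets up the models, and Section III proves a bound that does not depend on the channel. Section IV derives its consequences. Section V studies the size of the coefficient, and Section VI concludes.

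## II. Preliminaries

Let $\mathcal C$ be the code with $m\times n$ parity-check matrix $\mathbf H$. Neighborhoods in the Tanner graph are denoted by $N(\cdot)$. Variable $j$ has degree $w_j\ge1$, every check has degree at least two, and $D$ bounds all degrees. Matrix products are over the reals, and $[\cdot]_2$ denotes reduction modulo two. Vector inequalities are coordinatewise. We write $\mathbf 1$ for the all-one vector and put $\boldsymbol\zeta=\mathbf 1/2$.

### A. ML Decoding Problem

A uniformly random codeword $\mathbf c$ is sent over a *channel* $W$. By this we mean a binary-input memoryless channel with positive densities $W_j(\cdot|0)$ and $W_j(\cdot|1)$ with respect to a common measure. Symmetry is not assumed. The LLRs are

$$\gamma_j=\ln\frac{W_j(y_j|0)}{W_j(y_j|1)}.$$

The ML decoder minimizes $\boldsymbol\gamma^T\mathbf x$ over $\mathcal C$, and its FER is $P_{\rm ML}(W)$. Ties count as errors for every decoder. We also write $\gamma^{\mathbf c}_j=(1-2c_j)\gamma_j$.

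### B. LP Relaxation

The fundamental polytope $\mathcal P$ consists of the points of $[0,1]^n$ whose restriction to each check has $\ell_1$ distance at least one from every binary vector of odd weight [2]. Its binary points are the codewords. It is contained in the fundamental cone

$$\mathcal K=\{\mathbf u\ge\mathbf 0:\ 2u_j\le(\mathbf H\mathbf u)_i\ \text{ for all } i \text{ and } j\in N(i)\}.$$

For binary $\mathbf z$, let $\mathbf z\oplus\mathbf u$ have entries $|z_j-u_j|$. Define $\mathbf u(\mathbf x)$ by $u_j(\mathbf x)=\min\{x_j,1-x_j\}$. Then $\mathbf x=\mathbf z\oplus\mathbf u(\mathbf x)$, where $\mathbf z$ is a nearest binary vector to $\mathbf x$. For $\mathbf s\in\{0,1\}^m$, put

$$\mathcal U_{\mathbf s}=\{\mathbf u\in\mathcal K\cap[0,1/2]^n:\ \mathbf H\mathbf u\ge\mathbf s\}.$$

Each of these compact sets contains $\boldsymbol\zeta$.

*Lemma 1:* Let $\mathbf z\in\{0,1\}^n$, $\mathbf s=[\mathbf H\mathbf z]_2$ and $\mathbf u\in[0,1/2]^n$. Then $\mathbf z\oplus\mathbf u\in\mathcal P$ if and only if $\mathbf u\in\mathcal U_{\mathbf s}$.

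*Proof:* At check $i$, an odd vector differs from $\mathbf z$ on a set $B\subseteq N(i)$ with $|B|+s_i$ odd. The corresponding constraint is

$$\sum_{j\in B}(1-u_j)+\sum_{j\in N(i)\setminus B}u_j\ge1.$$

It holds automatically when $|B|\ge2$. If $s_i=0$, the remaining constraints are $2u_j\le(\mathbf H\mathbf u)_i$ for $j\in N(i)$. If $s_i=1$, the remaining constraint is $(\mathbf H\mathbf u)_i\ge1$, which implies $2u_j\le(\mathbf H\mathbf u)_i$. ■

In particular, for $\mathbf c\in\mathcal C$ the map $\mathbf x\mapsto\mathbf c\oplus\mathbf x$ preserves both $\mathcal P$ and $\mathbf u(\mathbf x)$.

### C. Penalized Decoding Model

A *penalty* is a continuous function $g\ge0$ on $[0,1]^n$ that vanishes at binary points. The penalized model is

$$\min_{\mathbf x\in\mathcal P}\ F(\mathbf x):=\boldsymbol\gamma^T\mathbf x+g(\mathbf x).\tag{2}$$

Let $P_g(W)$ be the probability that $\mathbf c$ is not the unique global minimizer. The choice $g=0$ gives $P_{\rm LP}(W)$. Clearly $P_g(W)\ge P_{\rm ML}(W)$. We study the largest gap over all channels,

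$$\Delta_g=\sup_W\,\bigl(P_g(W)-P_{\rm ML}(W)\bigr).$$

### D. Restartable Decoding Model

The model of [13] is

$$\min_{\mathbf x\in\mathcal P}\ \boldsymbol\gamma^T\mathbf x-\rho f(\mathbf x-\hat{\mathbf x}),\qquad \rho=\alpha+\beta,\quad \hat{\mathbf x}=\frac{\alpha\boldsymbol\zeta+\beta\bar{\mathbf x}}{\rho},\tag{3}$$

where $\bar{\mathbf x}\in[0,1]^n$ averages earlier outputs. The function $f(\mathbf x)$ is $\sum_j\kappa_j|x_j|$ or $\sum_j\kappa_jx_j^2$. The weights are $\kappa_j=1$ or $\kappa_j=w_j/\bar w$, where $\bar w$ is the mean variable degree. In both cases $1/D\le\kappa_j\le D$.

Before the first restart, $\hat{\mathbf x}=\boldsymbol\zeta$. Up to an additive constant, (3) is then (2) with one of the *centered penalties*

$$g^{(1)}(\mathbf x)=\rho\sum_j\kappa_ju_j(\mathbf x),\qquad g^{(2)}(\mathbf x)=\rho\sum_j\kappa_jx_j(1-x_j).\tag{4}$$

They satisfy $g^{(1)}/2\le g^{(2)}\le g^{(1)}$.

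## III. A Channel-Independent Bound

In this section, we bound $\Delta_g$ by the probability of one event concerning the cone $\mathcal K$. Fix $\theta\in(0,1]$. Let $E_1,\dots,E_n$ be standard exponential variables, and let $Y_1,\dots,Y_m$ be nonnegative variables with

$$\Pr(Y_i\le t)=(1+e^{-t})^{-1-\theta},\qquad t\ge0.$$

All of them are independent. Bernoulli's inequality gives

$$\Pr(Y_i>t)\le\frac{1+\theta}{1+e^t}\le2e^{-t},\qquad t\ge 0.\tag{5}$$

Put $\tilde{\mathbf E}=\mathbf E+(\ln3)\mathbf 1$ and $\mathbf V=\tilde{\mathbf E}+\mathbf H^T\mathbf Y$.

### A. Two Product Inequalities

The first inequality will absorb the channel noise.

*Lemma 2:* If $\Phi:\mathbb R^n\to\mathbb R$ is nondecreasing and $\frac12$-Lipschitz in each coordinate, then

$$\mathbb E e^{\Phi(\mathbf E)}\cdot\mathbb E e^{-\Phi(\tilde{\mathbf E})}\le1.$$

*Proof:* First let $n=1$. By adding a constant we may assume $\Phi(\ln3)=0$, so that $Z=\Phi(\tilde E)\ge0$. For $t\ge0$ we have $\Pr(Z>t)=e^{-x(t)}$, where

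$$x(t)=\sup\{x\ge0:\Phi(x+\ln3)\le t\}\in[0,\infty].$$

The Lipschitz condition gives $x(t')\ge x(t)+2(t'-t)$ for $t'\ge t$. Hence $G(t)=e^{2t}\Pr(Z>t)$ is nonincreasing. Now

$$A:=\mathbb Ee^Z-1=\int_0^\infty e^{-t}G(t)\,dt,$$

$$B:=1-\mathbb Ee^{-Z}=\int_0^\infty e^{-3t}G(t)\,dt=\frac13\int_0^\infty e^{-t}G(t/3)\,dt\ge\frac A3.$$

With probability $2/3$ we have $E\le\ln3$, and then $\Phi(E)\le0$. Conditioned on $E>\ln3$, the variable $\Phi(E)$ has the law of $Z$. Thus $\mathbb Ee^{\Phi(E)}\le1+A/3\le1+B$, and the product in the lemma is at most $(1+B)(1-B)\le1$.

For $n>1$, define $\Phi_1(\mathbf v)=\ln\mathbb Ee^{\Phi(\mathbf v,E_n)}$ on $\mathbb R^{n-1}$. This function is finite and satisfies the same hypotheses. The case $n=1$ gives $\mathbb Ee^{-\Phi(\mathbf v,\tilde E_n)}\le e^{-\Phi_1(\mathbf v)}$ for every $\mathbf v$. Substitute $\mathbf v=(\tilde E_1,\dots,\tilde E_{n-1})$, take expectations, and apply induction to $\Phi_1$. ■

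The second inequality replaces a sum over syndromes by a perturbed maximum.

*Lemma 3:* For any real numbers $A_{\mathbf s}$, $\mathbf s\in\{0,1\}^m$,

$$\mathbb E\exp\Bigl(-\theta\max_{\mathbf s}(A_{\mathbf s}+\mathbf Y^T\mathbf s)\Bigr)\le\Bigl(\sum_{\mathbf s}e^{A_{\mathbf s}}\Bigr)^{-\theta}.$$

*Proof:* Let $m=1$ and $r=e^{A_1-A_0}$. Since $\Pr(e^{-Y}>t)\le(1+t)^{-1-\theta}$ for all $t>0$, the left side equals

$$e^{-\theta A_1}\,\mathbb E\min\{r,e^{-Y}\}^\theta\le e^{-\theta A_1}\int_0^r\frac{\theta t^{\theta-1}}{(1+t)^{1+\theta}}\,dt=e^{-\theta A_1}\Bigl(\frac r{1+r}\Bigr)^\theta.$$

The last expression is $(e^{A_0}+e^{A_1})^{-\theta}$.

For $m>1$, condition on $\mathbf Y'=(Y_1,\dots,Y_{m-1})$. Apply the case $m=1$ to the two numbers $M_b=\max_{\mathbf s'}(A_{(\mathbf s',b)}+\mathbf Y'^T\mathbf s')$, $b=0,1$. With $A'_{\mathbf s'}=\ln(e^{A_{(\mathbf s',0)}}+e^{A_{(\mathbf s',1)}})$, we have

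$$\ln(e^{M_0}+e^{M_1})\ge\max_{\mathbf s'}(A'_{\mathbf s'}+\mathbf Y'^T\mathbf s').$$

Induction applied to $A'$ completes the proof. ■

### B. The Gap to ML Decoding

For $\mathbf a\ge\mathbf 0$, define

$$\mathcal B=\{\mathbf v:\ (\mathbf v-\mathbf a)^T\mathbf u\ge0\text{ for some }\mathbf u\in\mathcal K\setminus\{\mathbf 0\}\},\qquad\eta=\Pr(\mathbf V\in\mathcal B).$$

Thus $\eta$ is the probability that LP decoding with the artificial costs $\mathbf a-\mathbf V$ fails to return the zero word.

*Theorem 1:* If $g(\mathbf x)\ge\mathbf a^T\mathbf u(\mathbf x)$ for all $\mathbf x$, then

$$\Delta_g\le(1-\eta)^{-1/\theta}-(1-\eta).\tag{6}$$

In particular, $\Delta_g\le3\eta$ when $\theta=1$.

*Proof:* Define

$$\psi_{\mathbf s}(\mathbf v)=\max_{\mathbf u\in\mathcal U_{\mathbf s}}(\mathbf v-\mathbf a)^T\mathbf u.$$

These functions are nondecreasing and $\frac12$-Lipschitz in each coordinate. The indicator $1_{\mathcal B}$ is nondecreasing, and $\psi_{\mathbf 0}=0$ outside $\mathcal B$.

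*Step 1: Changing the transmitted word.* Fix $W$. For every binary $\mathbf z$, whether or not it is a codeword, let $p_{\mathbf z}(\mathbf y)=\prod_jW_j(y_j|z_j)$. Then $p_{\mathbf z}=p_{\mathbf 0}e^{-\boldsymbol\gamma^T\mathbf z}$. Let $\Omega$ be the set of outputs for which some nonbinary $\mathbf x\in\mathcal P$ has $F(\mathbf x)\le\min_{\mathbf c\in\mathcal C}\boldsymbol\gamma^T\mathbf c$. If ML decoding succeeds and (2) fails, the output lies in $\Omega$. The ML success regions of different codewords are disjoint, so

$$P_g(W)-P_{\rm ML}(W)\le\frac1{|\mathcal C|}\int_\Omega\max_{\mathbf c\in\mathcal C}p_{\mathbf c}(\mathbf y)\,d\mathbf y.\tag{7}$$

For $\mathbf y\in\Omega$, write such a point as $\mathbf x=\mathbf z\oplus\mathbf u$ with $\mathbf u=\mathbf u(\mathbf x)\ne\mathbf 0$. Let $\mathbf s=[\mathbf H\mathbf z]_2$ and $X^{\mathbf z}_j=(2z_j-1)\gamma_j$. Then $\boldsymbol\gamma^T\mathbf x=\boldsymbol\gamma^T\mathbf z-(\mathbf X^{\mathbf z})^T\mathbf u$, and Lemma 1 gives

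$$\max_{\mathbf c\in\mathcal C}p_{\mathbf c}\le p_{\mathbf 0}e^{-F(\mathbf x)}\le p_{\mathbf z}e^{(\mathbf X^{\mathbf z}-\mathbf a)^T\mathbf u}\le p_{\mathbf z}e^{\psi_{\mathbf s}(\mathbf X^{\mathbf z})}.$$

If $\mathbf z\in\mathcal C$, the first two inequalities also show that $\mathbf X^{\mathbf z}\in\mathcal B$. Therefore, for every output,

$$1_\Omega\max_{\mathbf c\in\mathcal C}p_{\mathbf c}\le\sum_{\mathbf z\in\mathcal C}p_{\mathbf z}e^{\psi_{\mathbf 0}(\mathbf X^{\mathbf z})}1_{\mathcal B}(\mathbf X^{\mathbf z})+\sum_{\mathbf z\notin\mathcal C}p_{\mathbf z}e^{\psi_{[\mathbf H\mathbf z]_2}(\mathbf X^{\mathbf z})}.\tag{8}$$

*Step 2: Removing the channel.* Under the density $p_{\mathbf z}$, the variables $X_j^{\mathbf z}$ are independent and $\mathbb Ee^{X_j^{\mathbf z}}=1$. Markov's inequality gives $\Pr(X_j^{\mathbf z}>t)\le e^{-t}$, so $\mathbf X^{\mathbf z}$ is stochastically dominated by $\mathbf E$. Each syndrome belongs to either $|\mathcal C|$ words or none. Integrating (8) and using (7), we obtain

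$$P_g(W)-P_{\rm ML}(W)\le S-\Pr(\mathbf E\notin\mathcal B),\qquad S:=\sum_{\mathbf s\in\{0,1\}^m}\mathbb Ee^{\psi_{\mathbf s}(\mathbf E)}.\tag{9}$$

Since $\mathbf E\le\mathbf V$, we have $\Pr(\mathbf E\notin\mathcal B)\ge1-\eta$.

*Step 3: Summing over syndromes.* Every $\mathbf u\in\mathcal U_{\mathbf s}$ lies in $\mathcal U_{\mathbf 0}$ and satisfies $\mathbf Y^T\mathbf s\le\mathbf Y^T\mathbf H\mathbf u$. Hence

$$M:=\max_{\mathbf s}\bigl(\psi_{\mathbf s}(\tilde{\mathbf E})+\mathbf Y^T\mathbf s\bigr)\le\psi_{\mathbf 0}(\mathbf V),$$

and $M\le0$ with probability at least $1-\eta$. The function $\Phi=\ln\sum_{\mathbf s}e^{\psi_{\mathbf s}}$ satisfies the hypotheses of Lemma 2. Applying Lemma 3 conditionally on $\mathbf E$, then Jensen's inequality, and then Lemma 2, we get

$$1-\eta\le\mathbb Ee^{-\theta M}\le\mathbb Ee^{-\theta\Phi(\tilde{\mathbf E})}\le\bigl(\mathbb Ee^{-\Phi(\tilde{\mathbf E})}\bigr)^\theta\le S^{-\theta}.$$

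Together with (9), this proves (6). For $\theta=1$ and $\eta\le1/2$, the right side of (6) is $\eta(2-\eta)/(1-\eta)\le3\eta$. For $\eta>1/2$, the bound $3\eta$ is trivial. ■

*Corollary 1:* Let $0<\epsilon<1$ and $t=\ln(3(n+2m)/\epsilon)$. For every $\mathbf H$, the condition $g(\mathbf x)\ge t\sum_j(w_j+2)u_j(\mathbf x)$ implies $\Delta_g\le\epsilon$.

*Proof:* Take $\theta=1$. By (5), all $E_j$ and $Y_i$ are below $t$ except with probability at most $\epsilon/3$. In that case $V_j<(w_j+2)t$ for all $j$. Thus $\eta\le\epsilon/3$. ■

For bounded degrees, a coefficient of order $\ln n$ is therefore always enough. We next determine when the logarithm can be removed.

## IV. Performance Analysis

### A. Comparison With LP Decoding

Define

$$\varepsilon(r)=\Pr\bigl(\mathbf E^T\mathbf u\ge r\|\mathbf u\|_1\text{ for some }\mathbf u\in\mathcal K\setminus\{\mathbf 0\}\bigr).$$

*Lemma 4:* If $r>0$ and $g(\mathbf x)\ge(D+1)(r+2)\|\mathbf u(\mathbf x)\|_1$, then $\Delta_g\le3(D+1)\varepsilon(r)$.

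*Proof:* Take $\theta=1$. By (5), we may assume $Y_i\le E'_i+\ln2$, where the $E_i'$ are further independent standard exponentials. König's theorem splits the edges of the Tanner graph into $D$ matchings. This writes $\mathbf H^T\mathbf E'$ as a sum of $D$ vectors. Within each vector, the entries are independent and are either standard exponential or zero.

Apply the union bound to these $D$ vectors and to $\mathbf E$. Except with probability at most $(D+1)\varepsilon(r)$, every nonzero $\mathbf u\in\mathcal K$ satisfies

$$\mathbf V^T\mathbf u<(D+1)(r+\ln3)\|\mathbf u\|_1.$$

The claim now follows from Theorem 1. ■

The quantity $\varepsilon(r)$ is tied to a standard channel. On the Rayleigh channel, the receiver observes $A_j$ and $A_j(1-2c_j)+Z_j$. Here $A_j^2$ is standard exponential and $Z_j$ is independent Gaussian noise of variance $\sigma^2$. We denote this channel by $\mathsf R_p$, where $p>0$ is defined by $p^2/(1+p)=2/\sigma^2$, and we put $q=p/(1+p)$.

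Given $A_j$, the variable $\gamma_j^{\mathbf c}$ is Gaussian with mean $2A_j^2/\sigma^2$ and variance twice the mean. For $t$ near zero it follows that

$$\mathbb Ee^{t\gamma_j^{\mathbf c}}=\frac1{1-2(t+t^2)/\sigma^2}=\frac1{(1-pt)(1+qt)}.$$

Hence $\boldsymbol\gamma^{\mathbf c}$ has the law of $p\mathbf E'-q\mathbf E$, where $\mathbf E'$ is an independent copy of $\mathbf E$.

*Lemma 5:* The following statements hold.

1) If $b\ge0$ and $g(\mathbf x)\le b\|\mathbf u(\mathbf x)\|_1$, then $\varepsilon((2p+b)/q)\le2P_g(\mathsf R_p)$.
2) If $p\ge e^r$, then $P_{\rm LP}(\mathsf R_p)\le\varepsilon(r)$.

*Proof:* 1) Let $r=(2p+b)/q$, and condition on a value of $\mathbf E$ in the event defining $\varepsilon(r)$. Choose a vertex $\mathbf u$ of the polytope $\mathcal K\cap\{\|\mathbf u\|_1=1\}$ with $\mathbf E^T\mathbf u\ge r$. By Markov's inequality, $\mathbf E'^T\mathbf u\le2$ with probability at least $1/2$. The point $\mathbf x=\mathbf c\oplus(\mathbf u/2)$ belongs to $\mathcal P$ by Lemma 1, and in that case

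$$F(\mathbf x)-F(\mathbf c)\le(2p-qr+b)/2=0.$$

So the decoder fails.

2) The density of $\gamma_j^{\mathbf c}$ is $e^{t/q}/(p+q)$ for $t<0$ and $e^{-t/p}/(p+q)$ for $t>0$. Since $q<1$, its distribution function is at most $e^t/p$ for $t\le0$, and at most $(1+t)/p\le e^t/p$ for $t>0$. The distribution function of $r-E_j$ is $\min\{1,e^{t-r}\}$. We can therefore couple the variables so that $\boldsymbol\gamma^{\mathbf c}\ge r\mathbf 1-\mathbf E$.

If LP decoding fails, some $\mathbf x\in\mathcal P\setminus\{\mathbf c\}$ has $(\boldsymbol\gamma^{\mathbf c})^T(\mathbf c\oplus\mathbf x)\le0$. The vector $\mathbf u=\mathbf c\oplus\mathbf x$ is a nonzero element of $\mathcal K$, and it satisfies $\mathbf E^T\mathbf u\ge r\|\mathbf u\|_1$. ■

We can now prove (1) and its converse.

*Theorem 2:* For every $\mathbf H$ with degrees at most $D$ and every $p>0$, the following statements hold.

1) If $g(\mathbf x)\ge(D+1)(2p+4)\|\mathbf u(\mathbf x)\|_1$, then $\Delta_g\le6(D+1)P_{\rm LP}(\mathsf R_p)$.
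2) If $g(\mathbf x)\le b\|\mathbf u(\mathbf x)\|_1$, then $P_g(\mathsf R_p)\ge\frac12P_{\rm LP}(\mathsf R_{p'})$, where $p'=e^{(2p+b)(1+1/p)}$.

*Proof:* Lemma 5 with the zero penalty gives $\varepsilon(2p+2)\le2P_{\rm LP}(\mathsf R_p)$. Lemma 4 with $r=2p+2$ then proves 1). Combining the two parts of Lemma 5 proves 2). ■

*Theorem 3:* Consider any sequence of parity-check matrices with degrees at most $D$. Let $g$ be one of the centered penalties (4), weighted or not. The following are equivalent, where $p$ and $\rho$ do not vary along the sequence.

1) $P_{\rm LP}(\mathsf R_p)\to0$ for some $p$.
2) $P_g(\mathsf R_p)\to0$ for some $p$ and some $\rho$.
3) $P_{\rm ML}(\mathsf R_p)\to0$ for some $p$, and $\Delta_g\to0$ for some $\rho$.

*Proof:* We have $\frac{\rho}{2D}\|\mathbf u(\mathbf x)\|_1\le g(\mathbf x)\le\rho D\|\mathbf u(\mathbf x)\|_1$. Assume 1). Then 3) follows from $P_{\rm ML}\le P_{\rm LP}$ and the first part of Theorem 2, with $\rho=2D(D+1)(2p+4)$. Statement 3) implies 2) by the definition of $\Delta_g$. Finally, 2) implies 1) by the second part of Theorem 2. ■

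*Remark 1:* Good ML performance alone does not imply these conditions. Take codes of length $n$ with $P_{\rm ML}(\mathsf R_p)\to0$. Append $n$ disjoint triples of variables, each with checks $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$. The new bits are zero in every codeword, so the ML FER is unchanged. Any triple can be set to $(\frac12,\frac12,\frac12)$ within $\mathcal P$. If $g\le b\|\mathbf u\|_1$, decoding therefore fails when all three LLRs of a triple are at most $-b$. These events are independent, each with probability $e^{-3b/q}/(p+2)^3$. Thus $\Delta_g\to1$ for $b\le(q/4)\ln n$, and the logarithm in Corollary 1 cannot be avoided in general.

### B. Codes With Large Girth or Expansion

The next proof averages over paths, in the manner of [5], [6] and [23].

*Theorem 4:* Suppose that all $w_j\ge2$ and that the girth is at least $2L$, for a positive integer $L$. If $r>0$ and $g(\mathbf x)\ge(D+1)(r+2)\|\mathbf u(\mathbf x)\|_1$, then

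$$\Delta_g\le3(D+1)\,n\,\bigl(2D^2e^{-r/D}\bigr)^L.$$

For bounded degrees and girth $\Omega(\ln n)$, a constant coefficient thus makes $\Delta_g$ decay faster than any prescribed power of $n$.

*Proof:* Let $\mathbf u\in\mathcal K\setminus\{\mathbf 0\}$. A small multiple of $\mathbf u$ lies in $\mathcal P$, so its restriction to check $i$ is a convex combination of even-weight vectors [2]. Each of these is a sum of vectors of weight two. Hence there is a symmetric nonnegative matrix $A_i$, indexed by $N(i)$, with zero diagonal and row sums $u_j$.

Define a Markov chain on the edges $(i,j)$ with $u_j>0$. From $(i,j)$, choose $i'$ uniformly in $N(j)\setminus\{i\}$, and move to $(i',j')$ with probability $A_{i'}(j,j')/u_j$. The measure giving mass $u_j$ to $(i,j)$ is stationary, because the mass entering $(i',j')$ is $\sum_jA_{i'}(j,j')=u_{j'}$.

The walk never backtracks, so any $L$ successive variables lie on a path and are distinct. Let $M$ be the largest average of $E_j$ over a path with $L$ variables. Stationarity gives

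$$2\,\mathbf E^T\mathbf u\le\sum_jw_ju_jE_j\le M\sum_jw_ju_j\le MD\|\mathbf u\|_1.$$

There are at most $nD^{2L}$ such paths, and $\mathbb Ee^{E_j/2}=2$. The Chernoff and union bounds yield

$$\varepsilon(r)\le\Pr(M\ge2r/D)\le n\bigl(2D^2e^{-r/D}\bigr)^L.$$

Now apply Lemma 4. ■

Call the Tanner graph a *$(\delta,\omega)$-expander* if every set $B$ of at most $\omega n$ variables satisfies $|N(B)|\ge\delta\sum_{j\in B}w_j$. For these graphs the degree-weighted penalty of [13] is the natural one.

*Theorem 5:* Let the Tanner graph be a $(\delta,\omega)$-expander with $\delta\in(1/2,1]$ and $\omega\in(0,1]$. Let $\tau=\min_jw_j$ and $\nu=\ln(2\delta)/(2\ln D)$. For $\theta\in(0,1]$, put

$$\lambda_0=\ln2+3\theta+\frac2{\theta\tau}\Bigl(\ln\frac4\omega+\frac1\nu\Bigr).\tag{10}$$

If $\lambda>\lambda_0$ and $g(\mathbf x)\ge\lambda\sum_jw_ju_j(\mathbf x)$, then

$$\Delta_g\le C_1\exp(-C_2n^{\nu/2}),$$

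where $C_1,C_2>0$ depend only on $\delta,\omega,D,\theta$ and $\lambda-\lambda_0$.

*Proof:* See the Appendix. ■

A *random $(\tau,d)$-regular code* has a uniformly random simple Tanner graph with variable degree $\tau$ and check degree $d$. The following standard estimate is also proved in the Appendix.

*Lemma 6:* For fixed $3\le\tau<d$, this graph is a $(3/5,(40d)^{-6})$-expander with probability tending to one as $n\to\infty$.

*Corollary 2:* Fix $3\le\tau<d$. There is a finite $\rho_0(\tau,d)$ such that, with probability tending to one over the random code, both penalties (4) satisfy $\Delta_g\le\exp(-n^{\Omega(1)})$ for all $\rho\ge\rho_0$.

*Proof:* Here $\kappa_j=1$, so $g\ge\frac\rho{2\tau}\sum_jw_ju_j$. Apply Lemma 6 and Theorem 5. ■

For these ensembles, the threshold of the penalized model therefore equals the ML threshold at a finite coefficient. The same coefficient works for every channel family.

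### C. Restarted Models

The center in (3) depends on the channel output through earlier runs of the solver. We handle this by treating all possible centers at once. Let $\mathsf G_\sigma$ be the AWGN channel with inputs $\pm1$ and noise variance $\sigma^2$.

*Theorem 6:* Let $\alpha>0$ and $\beta_0\ge0$. Put $b=\beta_0\max_j\kappa_j$, and assume $t:=1-b\sigma^2/2>0$. Let $g_0(\mathbf x)=\frac{t\alpha}2\sum_j\kappa_ju_j(\mathbf x)$. On $\mathsf G_\sigma$, with probability at least

$$1-P_{\rm ML}(\mathsf G_{\sigma/t})-\Delta_{g_0},$$

the transmitted codeword is the unique global minimizer of (3) simultaneously for all $\beta\in[0,\beta_0]$, all $\bar{\mathbf x}\in[0,1]^n$, and both choices of $f$.

*Proof:* For scalars $x,\hat x\in[0,1]$,

$$-(x-\hat x)^2=-\hat x^2+(2\hat x-1)x+x(1-x),$$

$$-|x-\hat x|=-\hat x+(2\hat x-1)x+2\min\{x(1-\hat x),(1-x)\hat x\}.$$

In (3) we have $\rho|2\hat x_j-1|\le\beta$ and $\rho\min\{\hat x_j,1-\hat x_j\}\ge\alpha/2$. Put $\mathbf x'=\mathbf c\oplus\mathbf x\in\mathcal P$. In either case, the objective at $\mathbf x$ minus the objective at $\mathbf c$ is at least

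$$(\boldsymbol\gamma^{\mathbf c}-b\mathbf 1)^T\mathbf x'+\frac\alpha2\sum_j\kappa_ju_j(\mathbf x')=\frac1t\Bigl(t(\boldsymbol\gamma^{\mathbf c}-b\mathbf 1)^T\mathbf x'+g_0(\mathbf x')\Bigr).$$

This bound involves neither $\beta$ nor $\bar{\mathbf x}$. The entries of $t(\boldsymbol\gamma^{\mathbf c}-b\mathbf 1)$ are independent Gaussians with mean $2t^2/\sigma^2$ and variance $4t^2/\sigma^2$. They have the law of the LLRs of $\mathsf G_{\sigma/t}$ when the zero word is sent. By the symmetry noted after Lemma 1, the bound is positive for all nonzero $\mathbf x'\in\mathcal P$ with probability $1-P_{g_0}(\mathsf G_{\sigma/t})$. ■

For the code sequences of Section IV-B, a constant $\alpha$ makes $\Delta_{g_0}$ vanish. The remaining SNR loss of $-20\log_{10}t$ dB tends to zero with $\beta_0$.

## V. Choices of Parameters

### A. The Sharp Coefficient for Approaching Capacity

We use the following result of Miller and Burshtein [24]. Fix an output-symmetric channel, the same for every bit, and a rational rate $R>0$ below its capacity. For all sufficiently large $\tau,d$ with $1-\tau/d=R$, the mean ML FER of the $(\tau,d)$-regular ensemble tends to zero as $n\to\infty$. Conditioning on a simple graph changes this mean by at most a constant factor, and counting ties as errors at most doubles it.

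*Theorem 7:* Let $g(\mathbf x)=\lambda\sum_jw_ju_j(\mathbf x)$, which is the weighted penalty $g^{(1)}$ with $\rho=\lambda\bar w$.

1) Let $\lambda>\ln2$. Fix an output-symmetric channel $W$, the same for every bit, and a rational $R>0$ below its capacity. For all sufficiently large $\tau,d$ with $1-\tau/d=R$, a random $(\tau,d)$-regular code has $P_g(W)\to0$ in probability as $n\to\infty$.
2) Let $0\le\lambda<\ln2$. There are a BSC $W$ and a rational $R>0$ below its capacity with the following property. For all sufficiently large $d$, every sequence of matrices with check degree $d$, $m=(1-R)n$ and $n\to\infty$ has $P_g(W)\to1$.

*Proof:* 1) With the parameters of Lemma 6, we have $\ln(4/\omega)+1/\nu=O(\ln d)$. Choose $\theta=\sqrt{(\ln d)/\tau}$, which is at most one for large degrees. Then (10) gives

$$\lambda_0=\ln2+O\bigl(\sqrt{(\ln d)/\tau}\bigr).$$

Since $\tau=(1-R)d$, this is below $\lambda$ for large $d$. Theorem 5 and the cited ML result prove the claim.

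2) Let $\epsilon$ be the crossover probability, $\ell=\ln((1-\epsilon)/\epsilon)$, and $h_2$ the binary entropy in bits. Since $\epsilon\ell/h_2(\epsilon)\to\ln2$ as $\epsilon\to0$, we can choose $\epsilon$ and a rational $R\in(0,1-h_2(\epsilon))$ with $\lambda(1-R)<\epsilon\ell$.

Let $\mathbf y$ be the received word. By Lemma 1, the point $\mathbf x=\mathbf y\oplus(\mathbf 1/d)$ lies in $\mathcal P$. Since $\sum_jw_j=md$,

$$F(\mathbf x)-\boldsymbol\gamma^T\mathbf y=n\bigl(\ell/d+\lambda(1-R)\bigr).$$

On the other hand, $(F(\mathbf c)-\boldsymbol\gamma^T\mathbf y)/n\to\epsilon\ell$ in probability. For large $d$, we therefore have $F(\mathbf x)<F(\mathbf c)$ with probability tending to one. ■

For the weighted quadratic penalty $g^{(2)}$ with $\rho=\lambda\bar w$, the bounds $g^{(1)}/2\le g^{(2)}\le g^{(1)}$ give statement 1) for $\lambda>2\ln2$ and statement 2) for $\lambda<\ln2$. We do not determine its sharp constant.

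### B. Exactness for Every Received Word

The constant coefficients above cannot be obtained from a deterministic exact penalty theorem. The next proof uses the canonical completion of Koetter and Vontobel [25].

*Proposition 1:* Let $3\le\tau<d$. Suppose that $\mathbf H$ is $(\tau,d)$-regular, has full row rank over $\mathbb F_2$, and is a $(\delta,\omega)$-expander with $(2\delta-1)\tau>1$. Let $g(\mathbf x)\le b\|\mathbf u(\mathbf x)\|_1$. If (2) has a binary minimizer for every $\boldsymbol\gamma\in\{\pm1\}^n$, then

$$b>\frac{\omega\sqrt n}{d+1}-1.$$

*Proof:* If $0<|B|\le\omega n$, then at least $2|N(B)|-\tau|B|>1$ checks have exactly one neighbor in $B$. Hence every word that violates only check $1$ has weight above $\omega n$. Such a word $\mathbf z$ exists by the rank assumption. For $\boldsymbol\gamma=\mathbf 1-2\mathbf z$, every codeword satisfies $F(\mathbf c)-\boldsymbol\gamma^T\mathbf z=\|\mathbf c\oplus\mathbf z\|_1>\omega n$.

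Put $u_j=\frac12(d-1)^{-k}$ if variable $j$ is at distance $2k+1$ from check $1$, and $u_j=0$ in other components. The levels $k$ within a check differ by at most one, so $\mathbf u\in\mathcal K$. Also $(\mathbf H\mathbf u)_1\ge1$, and Lemma 1 gives $\mathbf z\oplus\mathbf u\in\mathcal P$.

The levels with $(d-1)^k\ge\sqrt n$ contribute at most $\sqrt n$ to $\|\mathbf u\|_1$. Level $k$ has at most $d(d-1)^{2k}$ variables, so the other levels contribute at most $d\sqrt n$ in total. Thus

$$F(\mathbf z\oplus\mathbf u)-\boldsymbol\gamma^T\mathbf z\le(1+b)(d+1)\sqrt n.$$

If a codeword is a minimizer, the right side must exceed $\omega n$. ■

For odd $\tau\ge7$, random regular codes satisfy these hypotheses with probability tending to one. Expansion is given by Lemma 6, and random regular matrices of odd column degree have full row rank with probability tending to one [26, Ch. 3]. On the same codes, Corollary 2 gives ML performance with a constant coefficient.

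## VI. Conclusion

We have compared the global minimizer of penalized LP decoding with the ML decoder. For code sequences of bounded degree, a constant negative proximal term closes the additive FER gap on all channels considered, as soon as LP decoding is reliable at one finite Rayleigh SNR. Without that property, no constant coefficient is reliable on any Rayleigh channel. For regular codes of large degree, the weighted $\ell_1$ penalty approaches capacity on all symmetric channels above the sharp value $\ln2$ per edge.

For coefficients that meet our bounds, any FER loss beyond $\Delta_g$ is due to the search for the minimizer. We have not shown that ADMM or its restarts find this minimizer efficiently. Our sufficient coefficients at small degrees are also much larger than those used in simulations, and the least coefficient for a fixed ensemble remains to be determined.

## Appendix
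## Proofs of Theorem 5 and Lemma 6

We first show that a vector of the fundamental cone cannot concentrate on a small set. Expansion was used for a related purpose in [4].

*Lemma 7:* Under the hypotheses of Theorem 5, let $\mathbf u\in\mathcal K$ satisfy $\mathbf w^T\mathbf u=1$, and put $\mu(B)=\sum_{j\in B}w_ju_j$. Then every set $B$ of variables satisfies

$$\mu(B)\le\min\{1,(|B|/(\omega n))^\nu\}.$$

*Proof:* We may assume $0<|B|\le\omega n$. Apply expansion to the sets $\{j\in B:u_j>t\}$ and integrate over $t>0$. With $B^+=N(N(B))$, this gives

$$\delta\mu(B)\le\sum_{i\in N(B)}\max_{j\in N(i)\cap B}u_j\le\frac12\sum_{i\in N(B)}(\mathbf H\mathbf u)_i\le\frac12\mu(B^+).$$

Since $|B^+|\le D^2|B|$, this inequality can be applied $k=\lfloor\log_{D^2}(\omega n/|B|)\rfloor+1$ times in succession. Hence $1\ge(2\delta)^k\mu(B)\ge(\omega n/|B|)^\nu\mu(B)$. ■

*Proof of Theorem 5:* Let

$$Q=\max\{\mathbf V^T\mathbf u:\ \mathbf u\in\mathcal K,\ \mathbf w^T\mathbf u=1\}.$$

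For $\mathbf a=\lambda\mathbf w$, the probability in Theorem 1 is $\eta=\Pr(Q\ge\lambda)$.

We first bound the mean of $Q$. Put $r=\theta/2$ and $t_0=\ln2+3\theta$. By (5), $\mathbb EY_i\le(1+\theta)\ln2$, and

$$\mathbb Ee^{rY_i}=1+r\,\mathbb EY_i+r\int_0^\infty(e^{rt}-1)\Pr(Y_i>t)\,dt\le1+r(1+\theta)\ln2+\frac{2r^2}{1-r}\le e^{rt_0}.$$

Also $\mathbb Ee^{r\tilde E_j}\le2\sqrt3<4$. By the Chernoff bound, the set $B_t=\{j:V_j>(t_0+t)w_j\}$ satisfies $\mathbb E|B_t|\le4ne^{-\theta\tau t/2}$ for $t\ge0$.

For each feasible $\mathbf u$ we have $\mathbf V^T\mathbf u\le t_0+\int_0^\infty\mu(B_t)\,dt$. Lemma 7 bounds the integrand uniformly in $\mathbf u$. Since $\nu\le1$, Jensen's inequality gives

$$\mathbb EQ\le t_0+\int_0^\infty\min\Bigl\{1,\Bigl(\frac4\omega e^{-\theta\tau t/2}\Bigr)^\nu\Bigr\}\,dt=\lambda_0.$$

Next we use concentration for the product exponential measure [19], [27]. There are absolute constants $C_0,c_0>0$ such that any function of independent standard exponentials with Euclidean Lipschitz constant $L$ exceeds its mean by at least $t$ with probability at most $C_0e^{-c_0t/L}$.

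Let $\Lambda(t)=-\ln\Pr(Y_i>t)$ and $v=(1+e^{-t})^{-1}$. For $t\ge0$,

$$\Lambda'(t)=\frac{(1+\theta)(1-v)v^{1+\theta}}{1-v^{1+\theta}}\ge v^{1+\theta}\ge\frac14.$$

We can thus realize $Y_i$ as $\Lambda^{-1}(\max\{E_i',\Lambda(0)\})$, which is a $4$-Lipschitz function of a standard exponential $E'_i$.

For feasible $\mathbf u$, Lemma 7 gives $\|\mathbf u\|_\infty\le(\omega n)^{-\nu}$. Since $\|\mathbf u\|_1\le1$ and $\|\mathbf H\mathbf u\|_1=1$,

$$\|\mathbf u\|_2^2+16\|\mathbf H\mathbf u\|_2^2\le(1+16D)(\omega n)^{-\nu}.$$

The right side bounds the squared Lipschitz constant of $Q$ as a function of $(\mathbf E,\mathbf E')$. Therefore

$$\eta\le C_0\exp\Bigl(-\frac{c_0(\lambda-\lambda_0)(\omega n)^{\nu/2}}{\sqrt{1+16D}}\Bigr).$$

By (6) and $\Delta_g\le1$, the gap $\Delta_g$ is at most $\eta$ times a constant depending only on $\theta$. ■

*Proof of Lemma 6:* Use the configuration model, and let $\omega=(40d)^{-6}$. Fix a set $B$ of $k\le\omega n$ variables and expose its $\tau k$ edges in order. Each edge meets an already visited check with conditional probability at most $\tau kd/(\tau n-\tau k)\le2dk/n$. If $|N(B)|<3\tau k/5$, more than $2\tau k/5$ edges do so. This has probability at most

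$$2^{\tau k}(2dk/n)^{2\tau k/5}\le(12dk/n)^{2\tau k/5}\le(12dk/n)^{6k/5}.$$

There are at most $(en/k)^k$ sets of size $k$. Expansion therefore fails with probability at most

$$\sum_{1\le k\le\omega n}\bigl(e^5(12d)^6k/n\bigr)^{k/5}\le\sum_{1\le k\le\omega n}\Bigl(\frac k{2\omega n}\Bigr)^{k/5}.$$

This tends to zero by dominated convergence. For fixed degrees, the graph is simple with probability bounded away from zero, so the conclusion also holds after conditioning on simplicity. ■
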